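# A Short Validity Proof for Conformal Prediction with Partially Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When calibration labels are known only up to candidate sets, a conformal predictor can be calibrated on the pooled scores of all candidates. Javanmardi, Sale, Hofman and Hüllermeier gave a validity theorem for this procedure, assuming that the critical score of the true labels is at most $1/2$. We prove it from a single observation: at most one label per instance has predicted probability above $1/2$. The proof needs neither a lemma on quantiles nor the usual conformal coverage theorem, and it removes the restriction involving the number of classes. The original argument tacitly assumes that there are enough false candidates. We use a weaker form of this assumption and show that the statement is false without one. For arbitrary candidate sets, the optimal guarantee at error rate $\epsilon$ is $1-\epsilon-\epsilon^2$.

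## 1 Introduction

Conformal prediction (CP) turns the output of a classifier into a set of labels that contains the truth with a prescribed probability (Vovk et al., 2005). Its inductive version does so by choosing a threshold on held-out labeled data (Papadopoulos et al., 2002).

In partial label learning (PLL), such data is unavailable, because each instance comes only with a set of candidate labels (Hüllermeier and Beringer, 2006; Cour et al., 2011). One response is to require only that the prediction set meet the candidate set (Cauchois et al., 2024). Another is to calibrate on predicted labels and account for their errors (Fuchs and Kalinke, 2025; Flechsig and Pilz, 2025). Javanmardi et al. (2023) instead calibrate on the maximum score of each candidate set, on its mean score, or on the scores of all candidates. Their guarantees for the first two choices follow from a termwise comparison with the true scores. The substantial result is their Theorem 2, on the third choice, and we know of no proof of it other than theirs.

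In this paper, we prove that result in a few lines by comparing the pooled threshold with the constant $1/2$. We also determine what happens when an unstated assumption of the original proof is dropped.

## 2 Background

### 2.1 Partial Label Learning

Let $\mathcal X$ be an instance space and $\mathcal Y$ a finite label set. The calibration data consists of $n\ge1$ pairs $(x_j,S_j)$, where $S_j\subseteq\mathcal Y$ contains the unobserved true label $y_j$. The other members of $S_j$ are called *false candidates*. We write

$$N:=\sum_{j=1}^n|S_j|,$$

so that $N/n$ is the average candidate set size.

A classifier $\hat f$, trained on separate data, assigns to each $x\in\mathcal X$ a probability distribution $\hat f(x)$ on $\mathcal Y$. As usual, we condition on the training step and regard $\hat f$ as fixed.

### 2.2 Conformal Prediction

The nonconformity score of a pair is $\alpha(x,y):=1-\hat f(x)_y$. Collections of scores are always counted with multiplicity. For a collection $\mathcal E$ and $\epsilon\in(0,1)$, the *critical score* $q(\mathcal E,\epsilon)$ is the entry of rank $\lceil(|\mathcal E|+1)(1-\epsilon)\rceil$ in increasing order, or $+\infty$ if this rank exceeds $|\mathcal E|$. For a test point $(x_{new},y_{new})$, the prediction set is

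$$\mathcal T(\mathcal E,\epsilon):=\{y\in\mathcal Y:\alpha(x_{new},y)\le q(\mathcal E,\epsilon)\}.$$

It is *valid* if it contains $y_{new}$ with probability at least $1-\epsilon$.

We call $(x_1,y_1),\dots,(x_n,y_n),(x_{new},y_{new})$ the *precise points*, and denote the true calibration scores by

$$\mathcal E_1:=\{\alpha(x_j,y_j):1\le j\le n\}.$$

The standard coverage theorem (Papadopoulos et al., 2002; Vovk et al., 2005) states that, if the precise points are exchangeable, then

$$\mathbb P\big(y_{new}\in\mathcal T(\mathcal E_1,\delta)\big)\ge1-\delta\qquad\text{for every }\delta\in(0,1).\tag{1}$$

Our main proof does not use (1). It is needed only for the complementary results.

## 3 Validity of Calibration with All Candidate Labels

The procedure under study calibrates on

$$\mathcal E_{\rm all}:=\{\alpha(x_j,y):1\le j\le n,\ y\in S_j\},$$

which has $N$ entries. Theorem 2 of Javanmardi et al. (2023) asserts that $\mathcal T(\mathcal E_{\rm all},\epsilon)$ is valid when the precise points are exchangeable and

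$$q(\mathcal E_1,\epsilon)\le\frac12,\qquad \epsilon\le\min\left(\frac14,\ \frac{n+|\mathcal Y|}{|\mathcal Y|(n+1)}\right).\tag{2}$$

Their proof uses one more assumption. With $t:=\lceil(n+1)(1-\epsilon)\rceil$, it takes the $t$ instances with the smallest true scores to contribute at least $t$ false candidates. In particular, it requires

$$N\ge n+t.\tag{3}$$

This is automatic if "partially labeled" is understood to mean $|S_j|\ge2$ for all $j$. If singletons are allowed without restriction, the assertion is false (Section 4.1).

We need only $(1-\epsilon)N\ge n$. This follows from (2) and (3), which give $(1-\epsilon)N\ge\frac34\cdot\frac74\,n>n$. The next theorem therefore contains the original one.

**Theorem 1.** *Let $\epsilon\in(0,1)$. For every calibration sample with*

$$(1-\epsilon)N\ge n\qquad\text{and}\qquad q(\mathcal E_1,\epsilon)\le\tfrac12,$$

*we have $\mathcal T(\mathcal E_1,\epsilon)\subseteq\mathcal T(\mathcal E_{\rm all},\epsilon)$. If both conditions hold almost surely and the precise points are exchangeable, or merely identically distributed, then $\mathcal T(\mathcal E_{\rm all},\epsilon)$ is valid.*

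*Proof.* Each $\hat f(x_j)$ gives probability above $1/2$ to at most one label, so at most $n$ entries of $\mathcal E_{\rm all}$ are strictly below $1/2$. The critical score has rank $\lceil(N+1)(1-\epsilon)\rceil>n$. Hence

$$q(\mathcal E_{\rm all},\epsilon)\ge\tfrac12\ge q(\mathcal E_1,\epsilon),\tag{4}$$

which gives the inclusion.

By the first inequality in (4), $y_{new}$ is covered whenever its score is at most $1/2$. By the second, at least $(1-\epsilon)n$ true calibration scores are at most $1/2$. Since the precise points have the same distribution,

$$\mathbb P\big(y_{new}\in\mathcal T(\mathcal E_{\rm all},\epsilon)\big)\ \ge\ \mathbb P\big(\alpha(x_{new},y_{new})\le\tfrac12\big)\ =\ \frac1n\,\mathbb E\,\big|\{j:\alpha(x_j,y_j)\le\tfrac12\}\big|\ \ge\ 1-\epsilon.\qquad\blacksquare$$

The inclusion is also the goal of the original proof, and the idea of exploiting the normalization of $\hat f$ is already present there. Similar threshold comparisons are used for noisy labels by Einbinder et al. (2024). The original proof splits the instances by the rank of their true score and bounds the number of false scores on each side of $q(\mathcal E_1,\epsilon)$. It then balances the two counts using $|\mathcal Y|$, proves a lemma on how a quantile moves under insertions, and applies (1). Placing $1/2$ between the two thresholds makes all of these steps unnecessary.

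The range of error rates also grows. If every candidate set has at least two labels, Theorem 1 allows all $\epsilon\le1/2$, for any number of classes. For large $n$, condition (2) allows only about $\min(1/4,1/|\mathcal Y|)$. At $\epsilon=0.1$, our size condition asks for an average of just $10/9$ candidates per instance, and it can be checked on the observed data.

The condition $q(\mathcal E_1,\epsilon)\le1/2$ concerns a random sample, and it need not hold almost surely. The inclusion still applies sample by sample. Under exchangeability and the size condition, it combines with (1) to give

$$\mathbb P\big(y_{new}\notin\mathcal T(\mathcal E_{\rm all},\epsilon)\ \text{ and }\ q(\mathcal E_1,\epsilon)\le\tfrac12\big)\le\epsilon.\tag{5}$$

This is also what the original argument yields in that situation. It cannot be strengthened to validity conditional on $q(\mathcal E_1,\epsilon)\le1/2$ (Section 4.2).

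Finally, the same observation shows how much coverage remains when nothing is assumed about the sizes of the candidate sets.

**Theorem 2.** *Let $0<\epsilon\le1/2$. If the precise points are exchangeable and $q(\mathcal E_1,\epsilon)\le1/2$ almost surely, then, for arbitrary candidate sets $S_j\ni y_j$,*

$$\mathbb P\big(y_{new}\in\mathcal T(\mathcal E_{\rm all},\epsilon)\big)\ge1-\epsilon-\epsilon^2.$$

*Proof.* Put $u:=q(\mathcal E_1,\epsilon+\epsilon^2)\le q(\mathcal E_1,\epsilon)\le1/2$. Let $a$ and $b$ be the numbers of true and false candidates, respectively, with score strictly below $u$. Then $N\ge n+b$, and the definition of $u$ gives $a<(n+1)(1-\epsilon-\epsilon^2)$.

A false candidate counted by $b$ has probability above $1/2$. It is the only such label of its instance, and it forces the true score of that instance above $1/2$. At least $t$ true scores are at most $1/2$, so $b\le n-t\le\epsilon(n+1)$. Consequently,

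$$a+b<(n+1)(1-\epsilon)-\epsilon b+b=(n+1+b)(1-\epsilon)\le(N+1)(1-\epsilon).$$

Thus $q(\mathcal E_{\rm all},\epsilon)\ge u$, and the claim follows from (1) with $\delta=\epsilon+\epsilon^2$. $\blacksquare$

## 4 Examples

### 4.1 Singleton Candidate Sets

We show that exchangeability and (2) alone do not imply validity, and that Theorem 2 is sharp. Fix $0<\epsilon\le1/2$ and $n$ such that $b:=n-t\ge1$. Let $\mathcal Y=\{0,1\}$, and take $n+1$ instances, all with true label $1$:

- There are $t+1$ *good* instances, with candidate set $\{1\}$ and distinct true scores in $(0,1/2)$.
- There are $b$ *bad* instances, with candidate set $\{0,1\}$ and $\hat f(x)_1=0$. Each has true score $1$ and false score $0$.

Arrange the instances in uniformly random order and use the last as the test point. The precise points are then exchangeable. At least $t$ calibration instances are good, so $q(\mathcal E_1,\epsilon)<1/2$ always holds. Set $r:=\lceil(n+1+b)(1-\epsilon)\rceil$, and note that $b<t\le r\le t+b$.

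If the test instance is good, $\mathcal E_{\rm all}$ consists of $b$ zeros, $t$ good scores and $b$ ones. The critical score has rank $r$, so it is the $(r-b)$-th smallest good calibration score. The test label is therefore covered exactly when its score is among the $r-b$ smallest of all $t+1$ good scores.

If the test instance is bad, $\mathcal E_{\rm all}$ has $n+b-1$ entries, of which $(b-1)+(t+1)=t+b$ are below $1$. The critical score has rank at most $r\le t+b$, so the test label is missed. Altogether,

$$\mathbb P\big(y_{new}\in\mathcal T(\mathcal E_{\rm all},\epsilon)\big)=\frac{r-b}{n+1}.$$

For $n=10$ and $\epsilon=1/4$, we have $t=9$, $b=1$ and $r=9$. Both conditions in (2) hold, but the coverage is $8/11<3/4$.

For fixed $\epsilon$ and $n\to\infty$, we have $b/(n+1)\to\epsilon$, so the coverage tends to

$$(1+\epsilon)(1-\epsilon)-\epsilon=1-\epsilon-\epsilon^2.$$

Hence the bound in Theorem 2 is the best one that holds for all $n$.

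### 4.2 Conditioning on the Critical Score

Let $n=3$, $\epsilon=1/4$, $\mathcal Y=\{1,2,3\}$ and $\hat f\equiv(0.6,0.4,0)$. Draw the true labels independently and uniformly from $\{1,3\}$, and set $S_j=\{y_j,2\}$. Condition (3) and the restriction on $\epsilon$ in (2) both hold.

The event $q(\mathcal E_1,\epsilon)\le1/2$ occurs exactly when all three calibration labels equal $1$. On this event, $q(\mathcal E_{\rm all},\epsilon)=0.6$ and the prediction set is $\{1,2\}$, so the conditional coverage is $1/2$. The joint probability in (5) therefore cannot be replaced by a conditional one.

## 5 Conclusion

Once the average candidate set size reaches $1/(1-\epsilon)$, pooled calibration retains every label with predicted probability at least $1/2$. The hypothesis on the true scores says that these labels already provide the required coverage. This proves the theorem of Javanmardi et al. (2023) under weaker assumptions than those of its original proof. Without a condition on the candidate set sizes, the worst-case loss of coverage is exactly $\epsilon^2$. Both arguments rely on scores derived from normalized class probabilities, and we leave other nonconformity functions to future work.
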